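# Gini Sensitivity without Cases: A Short Proof of the Tight $4/n$ Bound via Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming decision trees calibrate their split tests by how far one sample can move the split score. Pham et al. (2026) showed that, on $n$ samples, the Gini gain moves by at most $4/n$ for any number of classes $K$, and that the constant $4$ is optimal. Their proof distinguishes cases by where the replaced sample is routed, and the harder case needs an exact expansion and the optimisation of two quadratics. We give a self-contained proof with no cases, based on two facts: (i) Gini impurity is the minimum of an average of losses lying in $[0,2]$; and (ii) replacing one sample moves such a minimum by at most $2/n$. The gain is a difference of two such minima. The argument treats all $K$ at once and applies unchanged to multiway splits. As a separate supplement, we determine the exact sensitivity of a binary split for every $n$.

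## 1 Introduction

A streaming decision tree must choose its splits from the samples seen so far. McDiarmid's inequality [8] can certify such a choice, given a bound on the effect of any one sample on the score. For the Gini gain, this bound is the main theorem behind the MIST algorithm of Pham et al. [9, Theorem 5.1]: the effect is at most $4/n$ for all $K$, and this rate is tight.

**The source of difficulty: Moving proportions.** The gain is defined through class proportions. When a replacement takes a sample out of one child and puts another into the other child, both denominators change, and all the proportions can move together. A direct proof must track these changes and find the cancellations among them.

**The remedy: Freeze the predictions.** The class proportions of a node are its best prediction under squared loss. To bound the impurity after a replacement, we can therefore keep the *old* proportions as predictions, since refitting them could only lower the loss. With the predictions frozen, the $n-1$ untouched samples cost exactly what they did before. The new sample costs at most $2$, whatever its label and wherever it goes.

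**Contributions.**

- **A case-free proof.** We prove the theorem of Pham et al. in full, using one completed square for the upper bound and their example for tightness (Section 4.1). The proof invokes no outside result.
- **The exact constant.** We show that the same family of examples contains a worst case for every $n\ge2$ and $K\ge2$ (Section 4.2). The main proof does not depend on this.

## 2 Related Work

**Sensitivity bounds for streaming trees.** Rutkowski et al. [10] applied McDiarmid's inequality to Gini splitting with constant $8/n$. De Rosa and Cesa-Bianchi [5] obtained $4/n$ for two classes, writing the weighted child impurity as a sum of harmonic means. Jaworski et al. [7] developed further Gini-based split tests.

The closest work is Pham et al. [9]. They first bound the sensitivity of one node, and then treat same-child and cross-child replacements separately. For the latter, they expand the two-class gain exactly and bound two quadratics at their vertices and endpoints. A further remark addresses $K>2$. Our argument replaces all of these steps. The tightness example below is theirs, with a different choice of its parameter.

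**Sensitivity bounds for private trees.** Friedman and Schuster [6] showed that the count-weighted child impurity has sensitivity $2$ under insertion or deletion. A replacement consists of one of each, so applying their bound directly to the parent and the children gives $8/n$. One can recover $4/n$ by adding the fact that insertion never lowers this quantity, a monotonicity property used by Appel et al. [1]. Our proof needs neither result, as it handles a replacement in a single comparison.

**Impurity as a minimum loss.** The squared-loss interpretation of Gini impurity goes back to Breiman et al. [4]; see Wilton and Ye [13, Theorem 1(a)] for a recent statement. The loss is the Brier score [3]. Ta and Vu [11] use the two-class identity to bound the effect of moving a threshold. It is also standard in learning theory that an optimum of sums of bounded terms has bounded differences (see, e.g., [2]). We claim neither idea as new. Our observation is that together they give the sharp multiclass bound at once.

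## 3 Preliminaries and Problem Setting

Let $S=((x_1,y_1),\dots,(x_n,y_n))$ be the samples at a leaf, with $x_j\in\mathcal X$ and $y_j\in\{1,\dots,K\}$. A binary split is a fixed map $s:\mathcal X\to\{L,R\}$. It divides $S$ into children $S_L$ and $S_R$.

For a nonempty collection $U$ of samples with vector of class proportions $p$, the Gini impurity is $G(U)=1-\|p\|^2$, where the norm is Euclidean. We set $G(\emptyset)=0$. The gain of the split is

$$
F(S)=G(S)-\frac{|S_L|}{n}G(S_L)-\frac{|S_R|}{n}G(S_R).
$$

Throughout, $S'$ is obtained from $S$ by replacing one sample $(x_i,y_i)$ with an arbitrary $(x_i',y_i')$. The replacement may empty a child or introduce a class absent from $S$. We write $\Delta$ for the set of probability vectors in $\mathbb R^K$ and $e_y$ for the $y$-th standard basis vector.

## 4 Theoretical Analysis

Theorem 4.1 is the result of Pham et al., with an explicit rate in the tightness statement. Its complete proof follows the statement. Proposition 4.4 then refines it for finite $n$.

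### 4.1 The Tight Sensitivity Bound

**Theorem 4.1 (Tight Gini Sensitivity [9]).** *Fix $n\ge2$ and a binary split.*

*(i) For every $K$, every $S$ and every replacement, $|F(S)-F(S')|\le 4/n$.*

*(ii) If $K\ge2$ and both children can be reached, then some $S$ and some replacement satisfy $n\,|F(S)-F(S')|>4-8/\sqrt n$.*

*Proof.* **Step 1: Impurity is a minimum.** For a label $y$ and a prediction $q\in\Delta$, let

$$
\ell(y,q)=\|e_y-q\|^2=1-2q_y+\|q\|^2 .
$$

Then $0\le\ell\le2$, since $q_y\ge0$ and $\|q\|^2\le1$. If $U$ has class proportions $p$, then

$$
\sum_{(x,y)\in U}\ell(y,q)=|U|\bigl(1-2\langle p,q\rangle+\|q\|^2\bigr)=|U|\,G(U)+|U|\,\|p-q\|^2 . \tag{1}
$$

So the minimum of this sum over $q\in\Delta$ is $|U|\,G(U)$, which is also true for empty $U$. Applying this to $S$, $S_L$ and $S_R$ gives

$$
nF(S)=\min_{q\in\Delta}\sum_{j=1}^n\ell(y_j,q)\;-\;\min_{q_L,\,q_R\in\Delta}\sum_{j=1}^n\ell\bigl(y_j,q_{s(x_j)}\bigr). \tag{2}
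$$

**Step 2: Each minimum moves by at most 2.** Take either minimum in (2), and evaluate on $S'$ the predictions that are optimal for $S$. Only the $i$-th summand changes, and it stays in $[0,2]$. Hence the minimum for $S'$ exceeds that for $S$ by at most $2$, and the same holds with $S$ and $S'$ exchanged. Thus $|nF(S)-nF(S')|\le 2+2$, which proves (i).

**Step 3: Tightness.** For $1\le m\le n$, put $m$ samples of class 1 on the left and $n-m$ samples of class 2 on the right. Obtain $S'$ by relabelling one left sample as class 2. A node with two class counts $a,b$ has $|U|\,G(U)=2ab/(a+b)$, so

$$
nF(S)=\frac{2m(n-m)}{n},\qquad nF(S')=\frac{2(m-1)(n-m+1)}{n}-\frac{2(m-1)}{m}.
$$

Their difference is

$$
H(m,n)=4-\frac2m-\frac{4m-2}{n}. \tag{3}
$$

For $m=\lceil\sqrt n\,\rceil$ we have $2/m\le2/\sqrt n$ and $(4m-2)/n<6/\sqrt n$, which proves (ii). $\square$

**Remark 4.2 (Meaning of tightness).** Pham et al. state tightness as follows: for each $\gamma>0$, some configuration has $|F(S)-F(S')|>4/n-\gamma$. Their proof takes $n$ large and shows that the scaled change tends to $4$. Part (ii) gives both conclusions, since it yields $|F(S)-F(S')|>(4-\gamma)/n$ whenever $n\ge64/\gamma^2$. Letting $n$ grow is necessary: at $n=2$, for instance, the gain always lies in $[0,1/2]$.

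**Remark 4.3 (Multiway splits).** Steps 1 and 2 never use the number of children. With one prediction per child in (2), they prove the bound $4/n$ for any fixed split into finitely many parts.

### 4.2 The Exact Constant at Finite Sample Size

**Proposition 4.4 (Exact Gini Sensitivity).** *Let $n\ge2$ and $K\ge2$, and fix a binary split whose children can both be reached. Then*

$$
\max_{S,S'}|F(S)-F(S')|=\frac1n\max_{1\le m\le n}H(m,n)=\frac4n-\frac{4\sqrt2}{n^{3/2}}+O(n^{-2}),
$$

*where $m$ ranges over the integers.*

*Proof sketch.* Identity (1) also gives the exact cost of inserting a sample. This expresses the change in gain as a linear combination of four losses in $[0,2]$, which we bound using the signs of the coefficients. Appendix A gives the full proof.

## 5 Conclusion

The Gini gain is a difference of two minimum average losses, and one sample moves each of them by at most $2/n$. The number $2$ is the squared diameter of the probability simplex for every $K\ge2$, which explains why the class count does not appear. The bound is tight because one relabelling can move the two minima in opposite directions, each by almost the full amount.

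As for limitations, the theorem concerns a fixed split, as it does in [9]. Thresholds computed from the same samples need a separate argument. The proof also needs a bounded loss, so it does not carry over directly to information gain.

## Appendix A: Proof of Proposition 4.4 (Exact Gini Sensitivity)

The examples in Theorem 4.1 attain every value $H(m,n)/n$. Since $S$ and $S'$ can be exchanged, it remains to bound $D=nF(S)-nF(S')$ from above. We use (3) in the factored form

$$
H(m,n)=2\Bigl(1-\frac mn\Bigr)\Bigl(2-\frac1m\Bigr).
$$

**Step 1: The cost of an insertion.** Let $U$ have size $k$ and class proportions $r$, with $r\in\Delta$ arbitrary if $k=0$. By (1), inserting a sample with label $y$ raises $|U|\,G(U)$ by

$$
\min_{q\in\Delta}\bigl(k\|r-q\|^2+\|e_y-q\|^2\bigr)=\frac{k}{k+1}\,\ell(y,r). \tag{4}
$$

The minimiser is $q=(kr+e_y)/(k+1)$. This is the familiar update for a sum of squares [12].

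**Step 2: The parent.** Of the $n-1$ samples shared by $S$ and $S'$, let $a$ go left, with proportions $u$, and $b$ go right, with proportions $v$. Their overall proportions are $p=(au+bv)/(n-1)$. Put

$$
\alpha=\ell(y_i,u),\quad \alpha'=\ell(y_i',u),\quad \beta=\ell(y_i,v),\quad \beta'=\ell(y_i',v).
$$

All four numbers lie in $[0,2]$. The difference $\ell(y_i,q)-\ell(y_i',q)=2(q_{y_i'}-q_{y_i})$ is linear in $q$, so (4) gives

$$
nG(S)-nG(S')=\frac{n-1}{n}\bigl(\ell(y_i,p)-\ell(y_i',p)\bigr)=\frac an(\alpha-\alpha')+\frac bn(\beta-\beta'). \tag{5}
$$

**Step 3: The children.** By symmetry, assume that $x_i$ goes left.

If $x_i'$ also goes left, then by (4), $D$ equals (5) minus $\frac{a}{a+1}(\alpha-\alpha')$. Using $n=a+b+1$,

$$
D=\frac bn\Bigl[(\beta-\beta')-\frac{a}{a+1}(\alpha-\alpha')\Bigr]\le\frac{2b}{n}\Bigl(1+\frac a{a+1}\Bigr)=H(a+1,n).
$$

If $x_i'$ goes right, then $D$ equals (5) plus $\frac b{b+1}\beta'-\frac a{a+1}\alpha$. In this expression the coefficients of $\alpha$ and $\alpha'$ are nonpositive, because $a+1\le n$. Those of $\beta$ and $\beta'$ are nonnegative, because $b+1\le n$. Hence

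$$
D\le\frac bn\,\beta+\Bigl(\frac b{b+1}-\frac bn\Bigr)\beta'\le\frac{2b}{b+1}\le\frac{2(n-1)}n=H(1,n).
$$

This proves the first equality in the proposition.

**Step 4: Asymptotics.** By the AM–GM inequality, $2/m+4m/n\ge4\sqrt2/\sqrt n$. At $m=\lceil\sqrt{n/2}\,\rceil$, the left side exceeds this bound by at most $4/n$. Substituting in (3) gives $\max_m H(m,n)=4-4\sqrt2/\sqrt n+O(1/n)$. $\square$
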